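# Universality of the Exponentiated Persistence Scale-Space Kernel – An Elementary Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Kwitt, Huber, Niethammer, Lin and Bauer that the exponential of the persistence scale-space kernel is universal on bounded persistence diagrams of bounded cardinality. Its proof combines a general theorem on Taylor kernels with the injectivity and continuity of a feature map obtained from the heat equation. We give a short proof that invokes none of these results. The exponentiated kernel turns unions of diagrams into products, so its sections already span an algebra. Diagrams with a single, distant point show that this algebra separates points, and the Stone–Weierstrass theorem finishes the argument. The proof covers all Wasserstein metrics and the bottleneck metric at once.

## 1 Introduction

Persistence diagrams record when the topological features of a data set appear and disappear. A convenient way to do statistics with them is to choose a positive definite kernel and represent each distribution of diagrams by its mean in the associated reproducing kernel Hilbert space (RKHS). If the kernel is *universal*, this representation loses no information, which is the basis of kernel two-sample tests [6].

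Reininghaus et al. [10] introduced the *persistence scale-space* (PSS) kernel $k_\sigma$. Kwitt et al. [8, Proposition 2] then showed that $\exp(k_\sigma)$ is universal, for the 1-Wasserstein metric, on diagrams with at most $N$ points in a fixed square. Most of the work in their proof is done by cited results, above all the theorem of Christmann and Steinwart [4] on Taylor kernels over separable Hilbert spaces.

**Contribution.** We prove this theorem at full strength, directly from the finite sum that defines $k_\sigma$. The main simplification is to let the second argument of the kernel range over *all* finite diagrams, although the theorem concerns only bounded ones. Dropping the bound on the number of points makes the kernel sections closed under multiplication. Dropping the bound on their position lets us distinguish two diagrams by one dominant term. An orthogonal projection shows that all these sections still belong to the RKHS on the bounded set. Beyond the basic theory of positive definite kernels, we use only the Stone–Weierstrass theorem.

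**Related work.** Proving universality by means of Stone–Weierstrass goes back to Steinwart [13]. Christmann and Steinwart [4] obtain the required algebra by expanding a Taylor kernel into monomials in infinitely many variables. Several later theorems could replace theirs in [8]. Guella [7] treats Gaussian kernels on Hilbert spaces, also by Stone–Weierstrass. Ziegel et al. [14] treat them through moment generating functions and finite-dimensional projections. Seto [12], whose statement is closest to the one needed here, handles exponentials of kernels through the tensor algebra of a Fock space. In each case, the continuity and separation hypotheses must still be verified for $k_\sigma$.

The individual devices below are not new. That exponentials of additive functions span an algebra is a standard tool in harmonic analysis on semigroups [2]. The projection argument is Aronszajn's [1], and isolating a dominant term is a classical way to prove linear independence of exponentials. Additivity of $k_\sigma$ was noted in [10], where it serves to prove an instability result. Our compactness argument is the one in [8], which we also use to obtain continuity. For other representations of diagrams, Stone–Weierstrass is used by Perea et al. [9], and characters with respect to union by Fanning and Aktas [5].

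**Organization.** Section 2 fixes notation. Section 3 contains the proof and compares it with the original. Section 4 concludes.

## 2 Background

**Persistence diagrams.** Let $\Omega=\{(b,d)\in\mathbb R^2: d\ge b\}$. A *diagram* is a finite multiset of points strictly above the diagonal $\partial\Omega$. We write $\mathcal D$ for the set of all diagrams, including the empty one, and $F\uplus G$ for the union in which multiplicities add. The mirror image of $p=(b,d)$ is $\bar p=(d,b)$, and $\|\cdot\|$ is the Euclidean norm.

For $1\le r\le\infty$, the *$r$-Wasserstein metric* $d_{W,r}(F,G)$ is the infimum of the $\ell^r$-norm of $(\|p-\gamma(p)\|_\infty)_p$. Here $\gamma$ runs over the bijections between $F$ and $G$, after countably infinitely many copies of each diagonal point have been added to both. The case $r=\infty$ is the bottleneck metric.

**Kernels and universality.** A positive definite kernel $K$ on a set $\mathcal X$ has a unique RKHS $\mathcal H_{\mathcal X}$ [1]. This is a Hilbert space of real functions on $\mathcal X$ that contains the *sections* $K_x=K(\cdot,x)$ and satisfies $f(x)=\langle f,K_x\rangle$. If $\mathcal X$ is a compact metric space and $K$ is continuous, then $\mathcal H_{\mathcal X}\subseteq C(\mathcal X)$, because

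$$|f(x)-f(y)|^2\le\langle f,f\rangle\,\big(K(x,x)-2K(x,y)+K(y,y)\big).$$

Such a kernel is *universal* if $\mathcal H_{\mathcal X}$ is dense in $C(\mathcal X)$ for the supremum norm [13].

## 3 A direct proof of universality

Fix $N\in\mathbb N$ and $R,\sigma>0$, and put $T=\Omega\cap[-R,R]^2$. As in [8], let $\mathcal S$ be the set of diagrams with at most $N$ points, counted with multiplicity, all lying in $T$. (If birth times are required to be nonnegative, use $[0,R]^2$ instead; the proof is unchanged.)

For $F,G\in\mathcal D$, the PSS kernel is

$$k_\sigma(F,G)=\sum_{p\in F}\sum_{q\in G}g(p,q),\qquad g(p,q)=\frac1{8\pi\sigma}\Big(e^{-\frac{\|p-q\|^2}{8\sigma}}-e^{-\frac{\|\bar p-q\|^2}{8\sigma}}\Big).\tag{1}$$

Since $\|\bar p-q\|=\|p-\bar q\|$, the function $g$ is symmetric and vanishes if either argument lies on the diagonal. The kernel of interest, denoted $k^U_\sigma$ in [8], is

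$$K(F,G)=\exp\big(k_\sigma(F,G)\big).\tag{2}$$

Both kernels are positive definite on all of $\mathcal D$. Indeed, if $\phi$ is a feature map of the Gaussian kernel $e^{-\|p-q\|^2/(8\sigma)}$, then $16\pi\sigma\,g(p,q)=\langle\phi(p)-\phi(\bar p),\phi(q)-\phi(\bar q)\rangle$. Summing gives the claim for $k_\sigma$, and Schur's product theorem gives it for $K$.

We equip $\mathcal S$ with $d_{W,r}$, for any $1\le r\le\infty$, and first check that the definition of universality applies.

**Proposition 1.** *The space $\mathcal S$ is compact, and $K$ is continuous on $\mathcal S\times\mathcal S$.*

*Proof.* For $x\in T^N$, let $[x]\in\mathcal S$ be the multiset of off-diagonal entries of $x$. Padding with $(0,0)$ shows that $x\mapsto[x]$ is onto. Matching $x_i$ with $y_i$ gives $d_{W,r}([x],[y])\le\sum_i\|x_i-y_i\|_\infty$. So $\mathcal S$ is a continuous image of $T^N$, hence compact.

The map $(x,y)\mapsto([x],[y])$ is a continuous surjection of compact metric spaces, and therefore a quotient map. It thus suffices that $K([x],[y])$ be continuous in $(x,y)$. As diagonal entries contribute zero, this function equals $\exp\sum_{i,j}g(x_i,y_j)$. $\square$

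We use the Stone–Weierstrass theorem in the following form.

**Theorem 1.** *(cf. [11, Theorem 7.32]) Let $\mathcal X$ be a compact metric space. A subalgebra of the real algebra $C(\mathcal X)$ that contains the constants and separates points is dense in $C(\mathcal X)$.*

The main theorem of [8] is the case $r=1$ of the next statement.

**Proposition 2.** *For every $1\le r\le\infty$, the kernel $K=\exp(k_\sigma)$ is universal on $(\mathcal S,d_{W,r})$.*

*Proof.* Let

$$\mathcal A=\operatorname{span}\{K_G|_{\mathcal S}:G\in\mathcal D\}.$$

By Eqs. (1) and (2),

$$K_G\,K_{G'}=K_{G\uplus G'},\qquad K_\emptyset=1,\tag{3}$$

so $\mathcal A$ is an algebra containing the constants. By Proposition 1, $\mathcal S$ is compact and $\mathcal H_{\mathcal S}\subseteq C(\mathcal S)$. In view of Theorem 1, it remains to show that $\mathcal A$ lies in $\mathcal H_{\mathcal S}$ and separates points.

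*Inclusion.* Let $V$ be the closed span of $\{K_F:F\in\mathcal S\}$ in $\mathcal H_{\mathcal D}$. By the reproducing property, $V^\perp$ consists of the functions in $\mathcal H_{\mathcal D}$ that vanish on $\mathcal S$. Restriction to $\mathcal S$ therefore identifies $V$ with a Hilbert space whose reproducing kernel is $K|_{\mathcal S\times\mathcal S}$, that is, with $\mathcal H_{\mathcal S}$. Each $K_G$ agrees on $\mathcal S$ with its orthogonal projection onto $V$, so $\mathcal A\subseteq\mathcal H_{\mathcal S}$.

*Separation.* Let $F\ne F'$. Let $Z$ be the finite, nonempty set of points whose multiplicities in $F$ and $F'$ differ, together with their mirror images. For $q$ above the diagonal, Eq. (1) gives

$$k_\sigma(F,\{q\})-k_\sigma(F',\{q\})=\sum_{z\in Z}c_z\,e^{-\frac{\|z-q\|^2}{8\sigma}},\tag{4}$$

with coefficients $c_z$ independent of $q$. All $c_z$ are nonzero, since diagram points and mirror images lie on opposite sides of the diagonal and cannot cancel.

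Choose $p\in Z$ of largest norm. As $\|\bar p\|=\|p\|$, we may take $p$ above the diagonal, and then so is $q=tp$ for every $t\ge1$. For $z\in Z\setminus\{p\}$,

$$\|z-tp\|^2-\|p-tp\|^2=t\,\|z-p\|^2+(t-1)\big(\|p\|^2-\|z\|^2\big)\longrightarrow\infty\qquad(t\to\infty).$$

Hence the sum in Eq. (4), divided by its term $z=p$, tends to $1$. For large $t$ the sum is therefore nonzero, and $K_{\{tp\}}(F)\ne K_{\{tp\}}(F')$. $\square$

**Remark.** Kwitt et al. leave open whether $k_\sigma$ itself is universal for a Wasserstein metric. On $\mathcal S$ it is not, because $k_\sigma(\cdot,\emptyset)=0$ forces every function in its RKHS to vanish at $\emptyset$. For $N\ge2$ it also fails to distinguish probability measures. For any off-diagonal $p\in T$, the measures $\delta_{\{p\}}$ and $\frac12(\delta_\emptyset+\delta_{\{p,p\}})$ both have kernel mean $k_\sigma(\cdot,\{p\})$. Buathong et al. [3] observe a related degeneracy for double-sum kernels on finite sets.

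**Relation to the original proof.** Apart from compactness, the proof in [8] needs three inputs. Two of them concern the heat-diffusion feature map $\Phi_\sigma:\mathcal D\to L^2(\Omega)$ of [10]. The table shows what takes the place of each.

| Input to [8] | What it rests on | Replacement here |
|---|---|---|
| Universality of Taylor kernels [4] | Reduction to $\ell^2$, a multinomial expansion in infinitely many variables, a monomial feature space, and Theorem 1 | Eq. (3), one projection, and Theorem 1 |
| Injectivity of $\Phi_\sigma$ [10] | Backward uniqueness for the heat equation with Dirac initial data | The dominant term of Eq. (4) |
| Continuity of $\Phi_\sigma$ for $d_{W,1}$ [10] | The stability theorem, proved by $L^2$ estimates for differences of Gaussians | The map $x\mapsto[x]$, already needed for compactness |

Substituting a theorem of [7], [12] or [14] for that of [4] changes only the first row, and still passes through a general result on Hilbert spaces or Fock spaces. Here the algebra comes from the union of diagrams.

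## 4 Discussion

Universality of $\exp(k_\sigma)$ follows from three properties of Eq. (1). Its summands are continuous and vanish on the diagonal, which gives continuity on $\mathcal S$. It is additive under union, which gives an algebra. Its values against one-point diagrams determine a diagram, which gives separation. The bounds $N$ and $R$ enter only through Proposition 1, so the proof of Proposition 2 applies unchanged to any compact set of finite diagrams on which the kernel is continuous. Like the original, the argument is qualitative and gives no rate of approximation.

## References

[1] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404, 1950.

[2] C. Berg, J.P.R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.

[3] P. Buathong, D. Ginsbourger, and T. Krityakierne. Kernels over sets of finite sets using RKHS embeddings, with application to Bayesian (combinatorial) optimization. arXiv:1910.04086, 2019.

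[4] A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. In *NIPS*, 2010.

[5] C. Fanning and M.E. Aktas. Reproducing kernel Hilbert spaces for virtual persistence diagrams. arXiv:2512.07282, 2025.

[6] A. Gretton, K.M. Borgwardt, M.J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13:723–773, 2012.

[7] J.C. Guella. On Gaussian kernels on Hilbert spaces and kernels on hyperbolic spaces. *J. Approx. Theory*, 279:105765, 2022.

[8] R. Kwitt, S. Huber, M. Niethammer, W. Lin, and U. Bauer. Statistical topological data analysis – a kernel perspective. In *NIPS*, 2015.

[9] J.A. Perea, E. Munch, and F.A. Khasawneh. Approximating continuous functions on persistence diagrams using template functions. arXiv:1902.07190, 2019.

[10] J. Reininghaus, S. Huber, U. Bauer, and R. Kwitt. A stable multi-scale kernel for topological machine learning. In *CVPR*, 2015.

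[11] W. Rudin. *Principles of Mathematical Analysis*. McGraw-Hill, 3rd edition, 1976.

[12] M. Seto. A Fock space approach to the theory of strictly positive kernels. arXiv:2208.02980, 2022.

[13] I. Steinwart. On the influence of the kernel on the consistency of support vector machines. *JMLR*, 2:67–93, 2001.

[14] J. Ziegel, D. Ginsbourger, and L. Dümbgen. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. arXiv:2206.07588, 2022.
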